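# Tripling the Rate of Approximate Optimal Transport Distances using Nested Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that empirical measures on $n$ points approach $\mu$ and $\nu$ at rate $n^{-\alpha}$ in the 2-Wasserstein distance. Beugnot, Genevay, Greenewald and Solomon estimate $W_2(\mu,\nu)$ in time $O(k^3\log k)$, with bias $O(k^{-2\alpha})$ for well-clustered measures and $O(k^{-\alpha})$ in general. Within the same time, we obtain mean absolute error $k^{-3\alpha+o(1)}$ for every fixed pair of such measures. No clustering or smoothness is assumed, and the running time is linear in the ambient dimension. The estimator pairs fine quantizations of each measure with coarse quantizations of the other, so that quantization errors multiply instead of adding. We also prove that no algorithm improves the exponent $3\alpha$ on this class, even for well-separated measures.

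---

When samples are cheap, the accuracy of an optimal transport (OT) estimate is set by the time available. A budget $T$ pays for at most $T$ samples, so a sample complexity rate $n^{-\alpha}$ suggests the target error $T^{-\alpha}$. Two obstacles stand in the way:

- Two $n$-samples define $n^2$ pairs, so a solver that reads the cost matrix can use only $\sqrt T$ samples.
- Compressing a larger sample to $k$ weighted points adds the quantization error, which can be as large as $k^{-\alpha}$.

Beugnot et al. (2021) take the second route, with $T=k^3\log k$. They improve on the plug-in estimator when the quantization error is unusually small.

We use many quantizations together. The inner product $\langle x,y\rangle$ is a sum of interactions between the scales of $x$ and the scales of $y$. An interaction is negligible once the *product* of its two resolutions exceeds $n$. The remaining interactions add up to path lengths in a network with about $n$ arcs, in which transport can be solved in almost-linear time.

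**Related work.** Rates for $W_2(\mu,\hat\mu_n)$ in terms of intrinsic dimension are given by Weed and Bach (2019). Minimum-cost flow is now solvable in almost-linear time (Chen et al., 2022; van den Brand et al., 2023). On the complete bipartite graph, this gives error $k^{-3\alpha/2+o(1)}$ in time $k^3$, the best guarantee we know of that assumes only the rate $\alpha$. The multiscale solver of Maggioni (2026) adapts to intrinsic dimension. Its general error bound is proportional to a sum of quantization errors, and its running time depends on a number of simplex pivots.

Other results use the ambient dimension $d$ or smoothness. Altschuler et al. (2018) obtain time nearly linear in $n$, with a factor exponential in $d$. Jacobs and Phillips (2026) use the layered grid network of Auricchio et al. (2018) to reach error $\epsilon$ on $[0,1]^d$ in time $\epsilon^{-(d+1)-o(1)}$, and faster for Hölder densities. For separated, compactly supported measures and $d\ge5$, the plug-in rate improves from $n^{-1/d}$ to $n^{-2/d}$ (Chizat et al., 2020; Manole and Niles-Weed, 2024; Kato and Wang, 2026). Our lower bound shows that this doubling has no analogue for a general rate $\alpha$.

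We borrow several ideas. Truncating by a product of resolutions is the sparse-grid principle of Smolyak (1963). The layout of our network comes from butterfly algorithms for oscillatory sums (Michielssen and Boag, 1996; Candès et al., 2009). Flows on sparse geometric graphs are a standard way to approximate OT multiplicatively; see, e.g., Andoni et al. (2026). Other tools are credited where they are used.

**Contributions.**

- **Upper bound.** In time $O(k^3\log k)$, our estimator has error $k^{-3\alpha+o(1)}$ for every fixed pair with rate $\alpha$. The bound is uniform over separated pairs. It is uniform over all separations when the supports have Assouad dimension $1/\alpha$.
- **Lower bound.** For every $\alpha\in(0,1/2]$, the exponent $3\alpha$ is optimal over separated pairs, already in dimension $O(\log k)$.

**Notation.** The measures $\mu,\nu$ on $\mathbb R^d$ have finite second moments, $c(x,y)=|x-y|^2$, and $W=W_2(\mu,\nu)$. Independent $n$-samples $X,Y$, with $n\ge4$, have empirical measures $\hat\mu_n,\hat\nu_n$, and $W_n=W_2(\hat\mu_n,\hat\nu_n)$. Repeated sample points count as distinct. For a function $f$ on a finite cloud $U$, put $\|f\|^2=|U|^{-1}\sum_{x\in U}|f(x)|^2$ and $\|f\|_\infty=\max_U|f|$.

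We write $a\lesssim b$ for $a\le C(\log n)^Cb$ with $C$ an absolute constant, and $\log$ is in base 2. Time counts operations on real numbers, including rounding. Drawing a sample costs $d$.

## 1 Algorithm Overview

**Normalization.** Let $b$ be the distance between the two sample means. Translate each cloud to mean zero, and let $Z$ be their disjoint union. For a bijection $\tau:X\to Y$ of the centered clouds, put $w(\tau)=\|\mathrm{id}-\tau\|$, and let $w=\min_\tau w(\tau)$. On the original clouds, $\tau$ has mean cost $b^2+w(\tau)^2$. In particular $W_n^2=b^2+w^2$.

Let $\sigma=\|\mathrm{id}_X\|+\|\mathrm{id}_Y\|$. Then $w(\tau)\le\sigma$ for all $\tau$, and $\operatorname{diam}Z\le2\sqrt n\,\sigma$. If $\sigma=0$ we return $b=W_n$. Otherwise put $r_0=\sigma/n$. The *scales* are $r_0,2r_0,4r_0,\dots$, ending with the first that is at least $4\sqrt n\,\sigma$. At each scale, §2.2 constructs $O(\log n)$ partitions of $Z$ into *cells*.

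**Hierarchies.** A *hierarchy* of depth $J$ on a cloud $U$ is a sequence of maps $p_0,\dots,p_J:U\to U$ such that $p_j$ takes at most $K2^j$ values and $p_jx$ is determined by $p_{j+1}x$. Here $K=O(\log^2n)$ is fixed in §2.2, and $p_{J+1}=\mathrm{id}$. If $u=p_{j+1}x$, its parent is $u^\uparrow=p_jx$. In §2.2 we construct *mean-square* hierarchies and *uniform* hierarchies, which are accurate in $\|\cdot\|$ and $\|\cdot\|_\infty$ respectively.

**Butterflies.** Let $(p_j)$ and $(q_j)$ be hierarchies of depth $J$ on $U\subseteq X$ and $V\subseteq Y$. Their *butterfly* has sources $U$, sinks $V$, and disjoint inner layers
$$N_j=p_{J-j}(U)\times q_j(V),\qquad 0\le j\le J.$$
Its arcs are the following:

- For $x\in U$ and $v\in q_0(V)$, an arc from $x$ to $(p_Jx,v)\in N_0$, of length $c(x,v)$.
- For $0\le j<J$, $u\in p_{J-j}(U)$ and $v\in q_{j+1}(V)$, an arc from $(u,v^\uparrow)\in N_j$ to $(u^\uparrow,v)\in N_{j+1}$, of length $c(u,v)-c(u,v^\uparrow)$.
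- For $u\in p_0(U)$ and $y\in V$, an arc from $(u,q_Jy)\in N_J$ to $y$, of length $c(u,y)-c(u,q_Jy)$.

At each step, a unit of mass forgets one level of its origin and chooses one more level of its destination.

> **Algorithm 1: estimating $W_2(\mu,\nu)$ from $n$ samples**
>
> 1. Draw and normalize $X,Y$, and compute the cells. Compute mean-square hierarchies $(p_j)$ on $X$ and $(q_j)$ on $Y$, of depth $J=\lceil\log n\rceil$.
> 2. *Global network.* Form the butterfly of these hierarchies.
> 3. *Local network.* For each cell $B$ that meets both clouds, form the butterfly of uniform hierarchies $(p^B_j)$ on $X\cap B$ and $(q^B_j)$ on $Y\cap B$, of depth $J_B=\lceil\log|B|\rceil$. To each of its arcs that leaves a source, add
> $$\Gamma_B=2\sum_{j=0}^{J_B}\|\mathrm{id}-p^B_{J_B-j}\|_\infty\,\|q^B_{j+1}-q^B_j\|_\infty .$$
> Take the union of these butterflies, sharing only sources and sinks.
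> 4. *Single-level network.* With $i=\lceil J/2\rceil$, form the four-layer network $x\to p_ix\to q_iy\to y$. The middle arcs have length $c(p_ix,q_iy)$ and the others have length 0.
> 5. In each network, round the lengths to multiples of $r_0^2$. Compute an integral minimum-cost flow with unit supplies on $X$ and unit demands on $Y$, and decompose it into paths. This gives bijections $\tau_1,\tau_2,\tau_3$.
> 6. Return $\widehat W=\big(b^2+\min_{l}w(\tau_l)^2\big)^{1/2}$.

The global network handles separated measures and the local network handles nearby ones. The single-level network is essentially the estimator of Beugnot et al. (2021), included so that we retain their guarantee. The algorithm does not need to know $\alpha$.

**Theorem 1 (Informal).** *With $n=k^{3-o(1)}$, Algorithm 1 runs in time $O(dk^3\log k)$. For every fixed pair of measures with sample complexity rate $\alpha$, its mean absolute error, and hence its bias, is at most $k^{-3\alpha+o(1)}$. No estimator with this running time has a better exponent uniformly over separated pairs.*

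**Remark.** The algorithm of Beugnot et al. (2021) also costs $O(dk^3\log k)$ once $d$ is counted. Only Dirac masses have an asymptotic rate $\alpha>1/2$, since $W_2(\mu,\hat\mu_n)$ dominates the error of the sample mean. We therefore take $0<\alpha\le1/2$.

## 2 Theoretical Analysis

### 2.1 Bounding bias

**Definition (Quantization errors).** For a finite cloud $U$, let $e_m(U)$ and $\bar e_m(U)$ be the minima of $\|\operatorname{dist}(\cdot,S)\|$ and $\|\operatorname{dist}(\cdot,S)\|_\infty$ over sets $S\subset\mathbb R^d$ of at most $m$ points.

**Definition (Rate).** We write $\mu\in\mathcal P_n(\alpha,A)$ if $\mathbb E\,W_2(\mu,\hat\mu_m)\le Am^{-\alpha}$ for $1\le m\le n$. We write $\mu\in\mathcal P(\alpha,A)$ if this holds for all $m$.

**Definition (Homogeneity).** For $\beta\ge0$ and $\Lambda\ge1$, a set is *$(\beta,\Lambda)$-homogeneous* if each of its finite subsets $U$ satisfies $\bar e_m(U)\le\Lambda m^{-\beta}\operatorname{diam}U$ for all $m$.

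Homogeneity is a quantitative form of having Assouad dimension at most $1/\beta$. Every set is $(0,1)$-homogeneous, and $\mathbb R^d$ is $(1/d,3)$-homogeneous. Compact smooth $s$-dimensional submanifolds and Ahlfors $s$-regular sets are homogeneous with $\beta=1/s$.

**Theorem 2 (Error of the estimator).** *Algorithm 1 runs in time $nd(\log n)^{O(1)}+n^{1+o(1)}$. Let $\mu,\nu\in\mathcal P_n(\alpha,A)$ and put $\varepsilon=An^{-\alpha}$.*

*(a) If $W>0$, then*
$$\mathbb E|\widehat W-W|\lesssim(1+A/W)\,\varepsilon .$$

*(b) If both supports are $(\theta\alpha,\Lambda)$-homogeneous, where $0\le\theta\le1$, then*
$$\mathbb E|\widehat W-W|\lesssim\Lambda^2(W+\varepsilon)^{1-\theta}\varepsilon^\theta .$$
*The choice $\theta=0$, $\Lambda=1$ is always allowed.*

*(c) With $m=\lceil\sqrt n\rceil$,*
$$\mathbb E|\widehat W-W|\lesssim\varepsilon+\mathbb E\,e_m(X)+\mathbb E\,e_m(Y).$$

The proof has three ingredients. The first describes the pre-processing and is proved in §2.2.

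**Proposition 3.** *There is an event $\mathcal E$, of conditional probability at least $1-1/n$ given the samples, with the following properties.*

*(i) In time $\lesssim nd$, one can compute $H=O(\log n)$ partitions of $Z$ at each scale, those at the top scale being $\{Z\}$. On $\mathcal E$, each cell of scale $r$ has diameter $\lesssim r$, and each subset of $Z$ of diameter at most $r$ lies in a cell of scale $r$.*

*(ii) Given these partitions, a nonempty $U\subseteq Z$ and $J\le\lceil\log 2n\rceil$, one can compute in time $\lesssim d|U|$ a mean-square hierarchy and a uniform hierarchy of depth $J$ on $U$. On $\mathcal E$ they satisfy, respectively,*
$$\|\mathrm{id}-p_j\|\lesssim e_{2^j}(U)+r_0,\qquad \|\mathrm{id}-p_j\|_\infty\lesssim\bar e_{2^j}(U)+r_0\qquad(0\le j\le J).$$

The second ingredient is the identity that makes quantization errors multiply.

**Lemma 4.** *A butterfly has at most $K(|U|+|V|)+JK^22^{J+1}$ arcs. For each $x\in U$ and $y\in V$ it has exactly one path from $x$ to $y$. The length $\tilde c(x,y)$ of this path satisfies*
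$$\tilde c(x,y)-c(x,y)=2\sum_{j=0}^J\big\langle x-p_{J-j}x,\;q_{j+1}y-q_jy\big\rangle .\tag{1}$$

*Proof.* There are at most $K2^{J-j}\cdot K2^{j+1}$ arcs from $N_j$ to $N_{j+1}$, which gives the count. Along a path, the first coordinates are determined forward from $x$, and the second coordinates are determined backward from $y$. So the only possible path visits the nodes $(p_{J-j}x,q_jy)$, and all its arcs are present. Its length is
$$c(x,q_0y)+\sum_{j=0}^J\big[c(p_{J-j}x,q_{j+1}y)-c(p_{J-j}x,q_jy)\big].$$
If each $p_{J-j}x$ is replaced by $x$, this expression telescopes to $c(x,y)$. Subtract the two expressions, using
$$c(u,v')-c(u,v)-c(x,v')+c(x,v)=2\langle x-u,v'-v\rangle .\qquad\square$$

The third ingredient converts the rate $\alpha$ into geometric information about the sample. For $x\in X$, let $\rho_t(x)$ be the distance from $x$ to its $t$-th nearest point of $X$, counting $x$ itself as the first.

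**Lemma 5.** *If $\mu\in\mathcal P_n(\alpha,A)$, then*
$$\mathbb E\,e_1(X)^2\le A^2,\qquad \mathbb E\,e_m(X)\le2Am^{-\alpha}\ \ (m\ge1),\qquad \mathbb E\|\rho_t\|\le8A(t/n)^\alpha\ \ (1\le t\le n/2).$$

*Proof.* These quantities are translation invariant, so we use the uncentered sample. The total variance of $\mu$ is at least $\mathbb E\,e_1(X)^2$, and it is at most $W_2^2(\mu,\delta_x)$ for every $x$. The hypothesis at $m=1$ then gives the first claim.

For $m>n$ we have $e_m(X)=0$. For $m\le n$, let $S$ be a uniformly random $m$-subset of $X$. It is itself an i.i.d. sample from $\mu$. Writing $\hat\mu_S$ for its empirical measure,
$$\mathbb E\|\operatorname{dist}(\cdot,S)\|\le\mathbb E\,W_2(\hat\mu_n,\hat\mu_S)\le2Am^{-\alpha}.\tag{2}$$
This proves the second claim.

For the third, take $m=\lfloor n/(2t)\rfloor\ge n/(4t)$. Fewer than $t$ points of $X$ are strictly closer to $x$ than $\rho_t(x)$. Given $X$, the set $S$ misses all of them with probability at least $1/2$. Hence $\rho_t(x)\le2\,\mathbb E_S\operatorname{dist}(x,S)$. Apply Minkowski's inequality and (2). $\square$

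*Proof of Theorem 2.*

**Running time.** The cells have total size $\lesssim n$. By Proposition 3 and Lemma 4, each network has $\lesssim n$ arcs and is built in time $\lesssim nd$. Each network is acyclic, joins every source to every sink, and has paths of $O(\log n)$ arcs. Hierarchies take their values in $Z$, so all lengths are $O(n^3\log n)\,r_0^2$ in absolute value. We give each arc capacity $n$.

By van den Brand et al. (2023, Theorem 1.1), an exact minimum-cost flow on $m$ arcs, with integer demands, capacities and costs polynomially bounded in absolute value, can be computed deterministically in time $m^{1+o(1)}$. A fractional optimum can be made integral in time $O(m\log m)$ by flow rounding (Kang and Payor, 2015). This proves the time bound.

In its own network, each $\tau_l$ minimizes the mean shortest-path length over bijections, up to a rounding error $\lesssim r_0^2$.

**Reduction to the samples.** We have $\mathbb E|W_n-W|\le2\varepsilon$. Since $\sigma=e_1(X)+e_1(Y)$, Lemma 5 gives $\mathbb E\sigma^2\le4A^2$, and hence $\mathbb E\,r_0\le2\varepsilon$. For each $l$,
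$$0\le\widehat W-W_n\le w(\tau_l)-w,\qquad \widehat W^2-W_n^2\le w(\tau_l)^2-w^2.\tag{3}$$
In particular $\widehat W-W_n\le\sigma$. So the complement of $\mathcal E$ contributes at most $\mathbb E\sigma/n\le2\varepsilon$ to $\mathbb E(\widehat W-W_n)$. The pointwise bounds below are asserted on $\mathcal E$.

**Part (a).** By (1) and Cauchy–Schwarz, every coupling $\pi$ of the two clouds satisfies
$$\int|\tilde c-c|\,d\pi\le\Gamma:=2\sum_{j=0}^J\|\mathrm{id}-p_{J-j}\|\,\|q_{j+1}-q_j\|.\tag{4}$$
We have $\|q_{j+1}-q_j\|\le\|\mathrm{id}-q_{j+1}\|+\|\mathrm{id}-q_j\|$. Also, $e_m(X)$ and $e_m(Y)$ are nonincreasing in $m$ and at most $\sigma$. Proposition 3 therefore gives
$$\Gamma\lesssim G:=\sum_{j=0}^Je_{2^{J-j}}(X)\,e_{2^j}(Y)+\frac{\sigma^2}n .\tag{5}$$
The two samples are independent, so Lemma 5 yields
$$\mathbb E\,G\le4(J+1)A^22^{-J\alpha}+4A^2/n\lesssim A\varepsilon .\tag{6}$$

Applying (4) to $\tau_1$ and to an optimal bijection gives $w(\tau_1)^2-w^2\lesssim\Gamma+r_0^2\lesssim G$.

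If $\widehat W\le W$, then $|\widehat W-W|\le|W_n-W|$ by (3). Otherwise $\widehat W-W_n\le(\widehat W^2-W_n^2)/W$. In both cases
$$|\widehat W-W|\lesssim|W_n-W|+G/W,$$
and (a) follows from (6).

**Part (b).** By (1), the path from $x$ to $y$ through the butterfly of a cell $B$ has length between $c(x,y)$ and $c(x,y)+2\Gamma_B$. Every source-to-sink path of the local network is of this form.

If $B$ has scale $r$, then Proposition 3 and homogeneity give
$$\Gamma_B\lesssim\sum_{j=0}^{J_B}\big(\Lambda r2^{-\theta\alpha(J_B-j)}+r_0\big)\big(\Lambda r2^{-\theta\alpha j}+r_0\big)\lesssim\Lambda^2\big(r^2|B|^{-\theta\alpha}+rr_0\big).$$
Since $r\ge r_0$, it follows that
$$\Gamma_B\lesssim\Lambda^2r^{2-\theta}\big(r|B|^{-\alpha}+r_0\big)^\theta .\tag{7}$$

Let $\tau^*$ be an optimal bijection. For $x\in X$, let $r(x)$ be the least scale that is at least $2|x-\tau^*x|$. Then $\|r\|\le4w+r_0\le5\sigma$. Choose a cell $B_x$ of scale $r(x)$ containing all points of $Z$ within distance $r(x)/2$ of $x$. It contains $x$ and $\tau^*x$, so
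$$w(\tau_2)^2-w^2\lesssim r_0^2+\frac1n\sum_{x\in X}\Gamma_{B_x}.\tag{8}$$

We next show that these cells contain enough points. Put $g=\sum_tt^{-\alpha}\rho_t$, summed over the powers of two $t\le n/2$. Lemma 5 gives $\mathbb E\|g\|\lesssim\varepsilon$.

Fix $x$, and let $t$ be the power of two with $|B_x|<t\le2|B_x|$. If $t\le n/2$, then $\rho_t(x)>r(x)/2$, and hence $r(x)|B_x|^{-\alpha}\le4g(x)$. If $t>n/2$, then $|B_x|^{-\alpha}\le2n^{-\alpha}$. Consequently the function $x\mapsto r(x)|B_x|^{-\alpha}+r_0$ has norm at most
$$\zeta:=4\|g\|+10\sigma n^{-\alpha}+r_0,\qquad\text{and}\qquad\mathbb E\,\zeta\lesssim\varepsilon .$$

Insert (7) into (8) and use Hölder's inequality and $\zeta\ge r_0$:
$$w(\tau_2)^2-w^2\lesssim\Lambda^2(w+r_0)^{2-\theta}\zeta^\theta .$$
The inequality $\sqrt{u^2+v}\le u+v/(2u)$, with $u=w+r_0$, now gives
$$w(\tau_2)-w\lesssim\Lambda^2(w+r_0)^{1-\theta}\zeta^\theta .$$
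Since $w\le W_n$, we have $\mathbb E(w+r_0)\le W+4\varepsilon$. Take expectations, apply Hölder's inequality again, and use (3). This proves (b).

**Part (c).** For every bijection $\tau$, the quantities $\|p_i-q_i\circ\tau\|$ and $w(\tau)$ differ by at most $\|\mathrm{id}-p_i\|+\|\mathrm{id}-q_i\|$. The bijection $\tau_3$ minimizes the first of them up to an error $\lesssim r_0$. Since $2^i\ge m$, Proposition 3 gives $w(\tau_3)-w\lesssim e_m(X)+e_m(Y)+r_0$. Conclude by (3). $\square$

We now fix the budget.

**Corollary 6.** *There is a choice $n=k^{3-o(1)}$ for which Algorithm 1 runs in time $O(dk^3\log k)$. For $\mu,\nu\in\mathcal P(\alpha,A)$, its mean absolute error is then at most*

1. *$A(1+A/W)\,k^{-3\alpha+o(1)}$ if $\mu\ne\nu$, and $A\,k^{-3\alpha+o(1)}$ if $\mu=\nu$;*
2. *$\Lambda^2A\,k^{-3\alpha/(2-\theta)+o(1)}$, whatever the value of $W$, if the supports are $(\theta\alpha,\Lambda)$-homogeneous with $0\le\theta\le1$.*

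*The $o(1)$ terms depend only on $k$.*

*Proof.* The first item is Theorem 2(a), together with Theorem 2(b) at $\theta=0$. For the second, put $W_*=An^{-\alpha(1-\theta)/(2-\theta)}$, which lies in $[\varepsilon,A]$. Use (a) if $W\ge W_*$ and (b) otherwise. Both bounds are $\lesssim\Lambda^2An^{-\alpha/(2-\theta)}$. $\square$

For example, a compactly supported Ahlfors $s$-regular measure with $s>4$ has rate $\alpha=1/s$, and its quantization error is of order $k^{-1/s}$. For two such measures, the bound of Beugnot et al. (2021) is no better than $k^{-1/s}$. Corollary 6 with $\theta=1$ gives $k^{-3/s+o(1)}$, at every separation and in every ambient dimension.

Their best case is retained as well. With $n=\lceil k^2\log k\rceil$, Theorem 2(c) recovers their bias bound up to logarithmic factors, in time $dk^{2+o(1)}$.

### 2.2 Controlling the quantization error

Running $k$-means++ with nearly $n$ centers takes quadratic time, and its clusters are not nested. We instead adapt three known devices: shifted grids (Chan, 1998), successive removal of covered points (Mettu and Plaxton, 2004), and nesting at levels of geometrically decreasing cost (Plaxton, 2006; Lin et al., 2010).

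*Proof of Proposition 3.*

**Cells.** By the Johnson–Lindenstrauss lemma in the form of Achlioptas (2003), a suitably scaled random sign matrix $\Phi$ with $H-1=O(\log n)$ rows satisfies
$$|z-z'|/2\le|\Phi z-\Phi z'|\le|z-z'|\qquad\text{for all }z,z'\in Z$$
with probability at least $1-1/n$. This is the event $\mathcal E$.

At a scale $r$ below the top, and for $1\le h\le H$, cut each coordinate axis at the points $hr+Hr\mathbb Z$ into intervals closed on the left. Partition $Z$ according to the box containing $\Phi z$. On $\mathcal E$, each cell has diameter at most $\kappa r$, where $\kappa=2H^{3/2}$.

Take a subset of $Z$ of diameter at most $r$. In each coordinate, its image has extreme values $u\le v$ with $v-u\le r$. The interval $(u,v]$ contains at most one multiple of $r$, so this coordinate splits the subset for at most one $h$. There are $H-1$ coordinates, so some $h$ leaves the subset whole. At the top scale both properties are immediate. This proves (i).

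**One quantizer.** Fix $U$ and $m\ge1$, and start with $V=U$. While $V$ is nonempty, perform the following round.

- Find the least scale $r$ at which some partition has at most $m$ cells that together contain at least $|V|/(2H)$ points of $V$. The top scale always qualifies.
- In each of these cells, map the points of $V$ to one of them, and remove them from $V$.

There are at most $K=\lceil2H\ln(2n)\rceil+1$ rounds. Each takes time $\lesssim|U|$, by counting and sorting. We obtain a map $a:U\to U$ with at most $Km$ values.

Work on $\mathcal E$, and let $S$ be any set of at most $m$ points. In a round with $r>r_0$, fewer than half the points of $V$ lie within $r/4$ of $S$. Indeed, those points form at most $m$ groups of diameter at most $r/2$, and each group lies in a cell of scale $r/2$. If they made up at least half of $V$, one of the $H$ partitions at scale $r/2$ would have qualified.

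In such a round we therefore have
$$|V|r^2\le32|U|\,e_m(U)^2\qquad\text{and}\qquad r\le4\bar e_m(U).$$
Every point removed at scale $r$ moves by at most $\kappa r$. Combining the rounds,
$$\|\mathrm{id}-a\|^2\le\kappa^2\big(32K\,e_m(U)^2+r_0^2\big),\qquad\|\mathrm{id}-a\|_\infty\le\kappa\big(4\bar e_m(U)+r_0\big).\tag{9}$$

**Nesting.** Let $a_j$ be this map for $m=2^j$, $0\le j\le J$. Fix either of the two norms, and let $\Delta_j$ be the norm of $\mathrm{id}-a_j$. Put $i_1=0$. As long as possible, let $i_{t+1}$ be the first index after $i_t$ with $\Delta_{i_{t+1}}<\Delta_{i_t}/4$. Call the last selected index $i_\ell$.

Define maps $f_\ell,\dots,f_1$, starting from $f_\ell=a_{i_\ell}$. Given $f_{t+1}$ and one of its values $v$, choose the point nearest to $v$ in $\{a_{i_t}z:f_{t+1}z=v\}$. Let $f_t$ send the whole fibre $f_{t+1}^{-1}(v)$ to that point. For $z$ in this fibre,
$$|z-f_tz|\le|z-v|+|v-a_{i_t}z|\le2|z-f_{t+1}z|+|z-a_{i_t}z|.$$
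By downward induction, $\mathrm{id}-f_t$ has norm at most $2\Delta_{i_t}$.

Set $p_j=f_t$, where $i_t$ is the last selected index not exceeding $j$. These maps are nested, and $p_j$ has at most $K2^{i_t}\le K2^j$ values. Its error is at most $2\Delta_{i_t}\le8\Delta_j$. The construction takes time $\lesssim d|U|$, so (9) proves (ii). $\square$

### 2.3 Optimality of the exponent

One might hope that separated measures can always be compared at rate $n^{-2\alpha}$, as happens when $\alpha=1/d$ and $d\ge5$. The next result rules this out.

**Theorem 7 (Lower bound).** *There is an absolute constant $c_0>0$ with the following property. Let $0<\alpha\le1/2$, $n\ge4$ and $d=\lceil\log n\rceil+5$. There is $\nu\in\mathcal P(\alpha,1)$ on $\mathbb R^d$ such that every estimator $\widehat T$ that knows $\nu$ and uses $n$ samples of $\mu$ satisfies*
$$\sup_{\substack{\mu\in\mathcal P(\alpha,1)\\ 1\le W_2(\mu,\nu)\le2}}\mathbb E\big|\widehat T-W_2(\mu,\nu)\big|\ \ge\ \frac{c_0\,n^{-\alpha}}{(\log n)^{13}} .$$

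An algorithm running in time $O(dk^3\log k)$ draws $O(k^3\log k)$ samples. Theorem 7 and Corollary 6 therefore identify its optimal error on these pairs as $k^{-3\alpha+o(1)}$, which completes Theorem 1.

The construction aligns the fine scales of $\mu$ with the coarse scales of $\nu$, so that all interactions have the same size. We then reduce to estimating total variation, as do Niles-Weed and Rigollet (2022), and apply the moment-matching method (Lepski et al., 1999; Jiao et al., 2018).

*Proof.* Put
$$L=d-1,\quad M=2^L,\quad\eta=\frac1{32L^5},\quad\gamma=\frac\eta{64L},\quad a=\frac{\sqrt\gamma}{5L},\quad a_i=a2^{-i\alpha}.$$

**The measures.** Split $\{-1,1\}^L$ into $M/2$ antipodal pairs. For $\xi\in[-1,1]^{M/2}$, let $P_\xi$ give masses $(1\pm\xi_l)/M$ to the two points of pair $l$. Its total variation distance from the uniform law $P_0$ is $t(\xi)=M^{-1}\sum_l|\xi_l|$.

Form a binary tree in $[-1,1]^L$ whose nodes of depth $i$ are the points $(u_1,\dots,u_i,0,\dots,0)$ with $u\in\{-1,1\}^i$. Join each node to its parent by a segment. Let $\omega$ spread mass $2^{-i}/L$ uniformly on each of the $2^i$ edges of level $i$, for $1\le i\le L$. Put
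$$\bar\mu_\xi=(1-\gamma)P_\xi+\gamma\omega .$$

Let $D=\operatorname{diag}(a_1,\dots,a_L)$, and let $R$ reverse the order of the coordinates. Define $\mu_\xi=D_\#\bar\mu_\xi$ and $\nu=(RD)_\#\bar\mu_0$. Append a last coordinate, equal to 0 for $\mu_\xi$ and to 1 for $\nu$. Then $1\le W_2^2(\mu_\xi,\nu)\le1+4La^2\le4$.

**The measures have rate $\alpha$.** Since $\nu$ is an isometric copy of $\mu_0$, it suffices to treat $\mu=\mu_\xi$. Fix $m\ge1$ and put $\ell=\min(L,\lfloor\log m\rfloor)$. Setting the coordinates after the $\ell$-th to zero moves each point by at most $a\sqrt L\,m^{-\alpha}$. Let $\psi_0$ and $\psi_1$ be the resulting images of $\mu$ and $\hat\mu_m$.

Let $z$ be interior to an edge of level $i\le\ell$ of the scaled tree, and let $T_z$ be the part of the tree below $z$. Put $f(z)=\hat\mu_m(T_z)-\mu(T_z)$. Since $\mu(T_z)\le2^{1-i}$, we have $\mathbb E f(z)^2\le2^{1-i}/m$. The density of $\mu$ with respect to length at $z$ is $h(z)=\gamma2^{-i}/(La_i)$.

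Let $\mathbf e(z)$ be the unit tangent pointing away from the root. For smooth $\varphi$, integration along paths from the root gives
$$\int\varphi\,d(\psi_1-\psi_0)=\int f\,\langle\nabla\varphi,\mathbf e\rangle\,dz,$$
where $dz$ is length on the first $\ell$ levels. So $\psi_s=(1-s)\psi_0+s\psi_1$ solves the continuity equation with momentum $f\mathbf e\,dz$. Because $\psi_s\ge(1-s)h\,dz$, its velocity $v_s$ satisfies
$$\|v_s\|^2_{L^2(\psi_s)}\le\frac1{1-s}\int\frac{f^2}h\,dz .$$

A weakly continuous solution of the continuity equation satisfies $W_2(\psi_0,\psi_1)\le\int_0^1\|v_s\|_{L^2(\psi_s)}\,ds$ (Ambrosio et al., 2008, Theorem 8.3.1). As in Peyre (2018), this gives $W_2^2(\psi_0,\psi_1)\le4\int f^2/h\,dz$. Level $i$ has total length $2^ia_i$, so
$$\mathbb E\,W_2^2(\psi_0,\psi_1)\le\frac{8L}{\gamma m}\sum_{i=1}^\ell2^ia_i^2\le\frac{8L^2a^2}\gamma\,m^{-2\alpha}.$$
The last step uses $\alpha\le1/2$ and $2^\ell\le m$. Hence
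$$\mathbb E\,W_2(\mu,\hat\mu_m)\le\big(2a\sqrt L+\sqrt8\,La/\sqrt\gamma\big)m^{-\alpha}\le m^{-\alpha}.$$

**The distance detects $t(\xi)$.** Put $D'=RDR$ and $\lambda=a^22^{-(L+1)\alpha}$. Apart from its last coordinate, $\nu$ is $D'_\#(R_\#\bar\mu_0)$. Since $a_ia_{L+1-i}=\lambda$ for every $i$, we have $\langle Du,D'v\rangle=\lambda\langle u,v\rangle$. Therefore
$$|Du-D'v|^2=\lambda|u-v|^2+\big(|Du|^2-\lambda|u|^2\big)+\big(|D'v|^2-\lambda|v|^2\big).$$
The first bracket is constant on $\{-1,1\}^L$, so its mean under $\bar\mu_\xi$ does not depend on $\xi$. Thus, for a constant $C_*$ independent of $\xi$,
$$W_2^2(\mu_\xi,\nu)=C_*+\lambda V(\xi),\qquad V(\xi):=W_2^2(\bar\mu_\xi,R_\#\bar\mu_0).\tag{10}$$

We claim that
$$4\big(t(\xi)-2\gamma\big)\le V(\xi)\le4L\big(t(\xi)+\gamma\big).\tag{11}$$
Since $R$ preserves $P_0$, the two measures defining $V$ are within $t(\xi)+\gamma$ in total variation. The cube has squared diameter $4L$, which gives the upper bound.

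For the lower bound, let $S$ be the set of cube vertices where $P_\xi>P_0$. Every coupling moves mass at least $(1-\gamma)t(\xi)-\gamma$ from $S$ to cube vertices outside $S$. Distinct cube vertices are at squared distance at least 4, so (11) follows.

**Two priors.** On polynomials $Q$ of degree at most $L$, Markov's inequality for derivatives gives
$$|Q(\eta)+Q(-\eta)-2Q(0)|\le\eta^2L^4\max_{[-1,1]}|Q|.$$
By the Hahn–Banach and Riesz theorems, this functional is represented by a signed measure $\chi$ on $[-1,1]$ of norm at most $\eta^2L^4$. The functional vanishes on constants, so the positive and negative parts $\chi_\pm$ have a common mass $m_\chi\le\eta^2L^4/2$. The probability measures
$$\pi_0=\tfrac14\chi_++\big(1-\tfrac{m_\chi}4\big)\delta_0,\qquad \pi_1=\tfrac14(\delta_\eta+\delta_{-\eta}+\chi_-)+\big(\tfrac12-\tfrac{m_\chi}4\big)\delta_0$$
then have the same first $L$ moments. Draw the $\xi_l$ independently, all from $\pi_0$ or all from $\pi_1$.

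Under $\pi_0$ we have $\mathbb E\,t(\xi)\le\eta^2L^4/16$. So with probability at least $7/8$, $t(\xi)\le\eta^2L^4/2$, and then $V(\xi)\le\eta/8$ by (11).

Under $\pi_1$, the number of indices with $|\xi_l|=\eta$ dominates a $\mathrm{Binomial}(M/2,1/2)$ variable. By Chebyshev's inequality it is at least $M/8$ with probability at least $1-8/M\ge7/8$. Then $t(\xi)\ge\eta/8$, and $V(\xi)\ge3\eta/8$ by (11).

By (10) and $W_2(\mu_\xi,\nu)\le2$, the values of $W_2(\mu_\xi,\nu)$ on these two events are separated by a gap of at least $\lambda\eta/16$.

**The priors are indistinguishable.** Reveal the samples that come from $\omega$, and reveal the pair containing each other sample. The law of this information does not depend on $\xi$. Given it, the probability of any pattern of signs is a product over $l$ of polynomials in $\xi_l$. The degree of the $l$-th factor is the number of samples in pair $l$.

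The two priors therefore give the same conditional law unless some pair receives more than $L$ samples. Since $M\ge16n$, this has probability at most
$$\frac M2\binom n{L+1}\Big(\frac2M\Big)^{L+1}\le n\,8^{-L}\le\frac18 .$$
So the two error probabilities of any test between the priors sum to at least $7/8$.

Apply this to the test that compares $\widehat T$ with the midpoint of the gap. Allowing $1/8$ for each exceptional event of the priors, we obtain
$$2\sup_\xi\mathbb P\big(|\widehat T-W_2(\mu_\xi,\nu)|\ge\lambda\eta/32\big)+\tfrac14\ge\tfrac78 .$$
The maximal risk is thus at least $\lambda\eta/128$. Finally, $2^{L+1}\le64n$, and $a^2\eta$ is an absolute constant times $L^{-13}$. $\square$

## 3 Regularized Transport

Inequality (4) holds for all couplings, so the global network also applies to entropic OT (Cuturi, 2013). For $\lambda>0$ and a cost $c'$, let $S_\lambda(c')$ be the minimum over couplings $\pi$ of the two clouds of
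$$\int c'\,d\pi+\lambda\,\mathrm{KL}(\pi\,|\,\hat\mu_n\otimes\hat\nu_n).$$
Centering the clouds changes $S_\lambda(c)$ only by the known constant $b^2$.

**Proposition 8.** *On $\mathcal E$ we have $\sup_{\lambda>0}|S_\lambda(\tilde c)-S_\lambda(c)|\lesssim G$, where $\mathbb E\,G\lesssim A^2n^{-\alpha}$ for $\mu,\nu\in\mathcal P_n(\alpha,A)$. Once the arc weights $e^{-\mathrm{length}/\lambda}$ are computed, a Sinkhorn iteration for $\tilde c$ takes $\lesssim n$ operations and memory.*

*Proof.* The error bound is (4)–(6). By uniqueness of paths, the matrix $(e^{-\tilde c(x,y)/\lambda})_{x,y}$ is the product of the $J+2$ matrices of arc weights between consecutive layers. These have $\lesssim n$ nonzero entries in total. $\square$

This bounds the cost of one iteration. The number of iterations still depends on $\lambda$.

## 4 Conclusion

Pairing quantizations at complementary resolutions raises the error exponent attainable in time $k^3\log k$ to $3\alpha$, from between $\alpha$ and $2\alpha$. This needs only the sample complexity rate, and it is optimal under that assumption when the dimension is unrestricted.

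Two limitations remain. First, if $W$ may shrink with $k$ and the supports have Assouad dimension above $1/\alpha$, our uniform exponent $3\alpha/(2-\theta)$ is below $3\alpha$. At $\theta=0$ it equals the exponent of the dense flow solver, and we do not prove it optimal. Second, the guarantees are asymptotic and rest on almost-linear flow algorithms that are not currently practical. We report no experiments.

## References

- D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *J. Comput. Syst. Sci.*, 2003.
- J. Altschuler, F. Bach, A. Rudi, J. Weed. Approximating the quadratic transportation metric in near-linear time. arXiv:1810.10046, 2018.
- L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, 2008.
- A. Andoni, M. Paez, K. Singal, T. Zhang. Fast geometric spanners via approximate nearest neighbor search. arXiv:2609.26934, 2026.
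- G. Auricchio, F. Bassetti, S. Gualandi, M. Veneroni. Computing Kantorovich–Wasserstein distances on $d$-dimensional histograms using $(d+1)$-partite graphs. *NeurIPS*, 2018.
- G. Beugnot, A. Genevay, K. Greenewald, J. Solomon. Improving approximate optimal transport distances using quantization. *UAI*, 2021. arXiv:2102.12731.
- J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. *FOCS*, 2023. arXiv:2309.16629.
- E. Candès, L. Demanet, L. Ying. A fast butterfly algorithm for the computation of Fourier integral operators. *Multiscale Model. Simul.*, 2009.
- T. M. Chan. Approximate nearest neighbor queries revisited. *Discrete Comput. Geom.*, 1998.
- L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. *FOCS*, 2022.
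- L. Chizat, P. Roussillon, F. Léger, F.-X. Vialard, G. Peyré. Faster Wasserstein distance estimation with the Sinkhorn divergence. *NeurIPS*, 2020.
- M. Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. *NeurIPS*, 2013.
- P. M. Jacobs, J. M. Phillips. Optimizing computational-statistical runtime for Wasserstein distance estimation. arXiv:2605.20122, 2026.
- J. Jiao, Y. Han, T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Trans. Inf. Theory*, 2018.
- D. Kang, J. Payor. Flow rounding. arXiv preprint, 2015.
- K. Kato, B. Wang. Minimax rates for estimating optimal transport distances with vanishing separation. arXiv:2611.37713, 2026.
- O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields*, 1999.
- G. Lin, C. Nagarajan, R. Rajaraman, D. P. Williamson. A general approach for incremental approximation and hierarchical clustering. *SIAM J. Comput.*, 2010.
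- M. Maggioni. Multiscale Metric Optimal Transport (MuMOT): scalable computation with certified cost accuracy for intrinsically low-dimensional distributions. arXiv:2612.28994, 2026.
- T. Manole, J. Niles-Weed. Sharp convergence rates for empirical optimal transport with smooth costs. *Ann. Appl. Probab.*, 2024.
- R. Mettu, C. G. Plaxton. Optimal time bounds for approximate clustering. *Mach. Learn.*, 2004.
- E. Michielssen, A. Boag. A multilevel matrix decomposition algorithm for analyzing scattering from large structures. *IEEE Trans. Antennas Propag.*, 1996.
- J. Niles-Weed, P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. *Bernoulli*, 2022.
- R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM Control Optim. Calc. Var.*, 2018.
- C. G. Plaxton. Approximation algorithms for hierarchical location problems. *J. Comput. Syst. Sci.*, 2006.
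- S. A. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. *Dokl. Akad. Nauk SSSR*, 1963.
- J. Weed, F. Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli*, 2019.
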